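# Nondegenerate Faces of Degenerate Linear Programs, and Simplex Faces of Polytopes with Few Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The indicator of Tapia and Zhang detects the zero variables of a nondegenerate vertex at a quadratic rate. We determine how much nondegeneracy is left in an arbitrarily degenerate linear program. Suppose that no sign constraint is redundant, and that $N$ variables vanish on a face of codimension $D$. We prove that this face lies in a nondegenerate face of codimension at least $D/(2\ln(2N/D))$. Rounded up, the bound is optimal within a constant factor for all $N$ and $D$. It also gives the worst-case number of indicator components that can be driven to zero simultaneously along a suitably chosen path.

In polar form, the result says that a $d$-polytope with no simplex face of dimension greater than $s$, where $1\le s\le d$, has at least $(s+1)(1+1/s)^{d-s}$ vertices. The case $s=1$ is the $2^d$ bound of Blind and Blind for polytopes without triangles. Finally, we show that any given face is reached from the feasible region in $O(\log 2N\,\log 2D)$ nondegenerate stages, provided that redundant constraints are removed between stages. For rational data the stages can be computed in polynomial time.

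## 1 Introduction

Consider a linear program whose feasible region is

$$P=\{x\in\mathbf R^n:\ Ax=b,\ x\ge 0\}, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$ and $P$ contains a strictly positive point. To each such point $x$, Tapia and Zhang [14] attach the indicator

$$q(x)=\operatorname{diag}H(x),\qquad H(x)=XA^T(AX^2A^T)^{-1}AX,\qquad X=\operatorname{diag}(x). \tag{1.2}$$

The same diagonal had appeared in a test of Ye and Todd [15]. As $x$ approaches a nondegenerate vertex $x^*$, the indicator approaches the 0–1 vector of the basis, with error $O(\|x-x^*\|^2)$. Tapia and Zhang extend this to certain degenerate vertices by discarding rows of $A$. They name general degeneracy as one of the two main obstacles to their method.

Later work went around that obstacle. Other indicators were studied by El-Bakry, Tapia and Zhang [4]. Mehrotra and Ye [9] identify the optimal face, and Megiddo [8] recovers an optimal basis from a primal-dual optimal pair by pivoting. See [5] for a survey.

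Here we ask how large the obstacle can be. Every facet of a polyhedron is nondegenerate, and so is every face of codimension two. Can a problem of moderate size be degenerate at every face of somewhat higher codimension? If so, the indicator could never isolate more than a few zero variables, whatever path the iterates followed.

The question makes sense only when no sign constraint is redundant, since duplicating every variable makes every proper face degenerate. Under this assumption we answer it within a constant factor. Let $F$ be a face of codimension $D\ge1$, for instance the optimal face, and let $N$ variables vanish on $F$. We prove that $F$ lies in a nondegenerate face of codimension at least

$$\frac{D}{2\ln(2N/D)}. \tag{1.3}$$

No condition number or bit length enters this bound. For all $N\ge D\ge 2$ there are examples, with at most $N$ variables, in which no nondegenerate face has codimension above $4\lceil D/\log_2(2N/D)\rceil$.

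By polarity, (1.3) is a statement about unavoidable faces of polytopes. Kalai [6] proved that every polytope of dimension at least five has a triangular or quadrilateral face. He conjectured that polytopes of high dimension have large simplices or large cubes as faces. Results on small three-dimensional faces are due to Meisinger, Kleinschmidt and Kalai [10] and to De Loera, Fang, Guo, Lu and Zheng [3]. The closest earlier theorem is that of Blind and Blind [1]: a $d$-polytope without triangular faces has at least $2^d$ vertices. We obtain an exponential lower bound when simplices of any fixed dimension are excluded, and the exponent has the right order in both dimensions. We know of no published exponential bound for general polytopes even when tetrahedra are excluded.

The main step uses the perturbation of right-hand sides that goes back to Charnes [2]. We apply it to an auxiliary problem with one constraint for each extreme ray of a cone. This problem is unbounded, and we examine its best *vertex*. For simple polytopes, the appearance of a simplex at the first change of combinatorial type is familiar from Reid's description of toric contractions [12] and from McMullen's flips [7]. Lemma 3.1 is an elementary form of that idea which needs no simplicity assumption. Our proofs use only standard facts about polyhedra and linear programming [13].

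Section 2 relates the indicator to nondegenerate faces and reduces the problem to cones. The main bound is proved in Section 3. Section 4 applies it to linear programs and to polytopes. Section 5 shows how to reach a degenerate face in few nondegenerate stages. Examples proving sharpness are given in Section 6, and Section 7 discusses the limits of the results.

## 2 Nondegenerate Faces and the Indicator

For $x\in P$ let $Z(x)=\{i:x_i=0\}$. For a nonempty face $G$, let $Z(G)$ be the common zero set of the points in its relative interior. The codimension of $G$ in $P$ is the rank of the coordinate functionals $u\mapsto u_i$, $i\in Z(G)$, on $\ker A$.

We call $G$ *nondegenerate* if these functionals are linearly independent, that is, if $\operatorname{codim}G=|Z(G)|$. Equivalently, the columns of $A$ outside $Z(G)$ have rank $m$. For a vertex this is the usual definition. We allow $m=0$, in which case $H(x)=0$.

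Our first lemma shows that the indicator detects exactly the nondegenerate faces. Its third condition can be checked at a single iterate.

**Lemma 2.1** *Let $S\subset\{1,\dots,n\}$ have $s\ge1$ elements. The following are equivalent.*

1. *$S=Z(G)$ for a nondegenerate face $G$ of $P$.*
2. *The infimum of $\sum_{i\in S}q_i(x)$ over strictly positive $x\in P$ is zero.*
3. *Some strictly positive $x\in P$ satisfies $\sum_{i\in S}q_i(x)<1/(s+1)$.*

**Proof:** Assume the first statement, and let $x$ tend to a relative interior point $\bar x$ of $G$. The matrix $A\bar X^2A^T$ is nonsingular. If $A_i$ is the $i$-th column of $A$, then

$$q_i(x)=x_i^2\,A_i^T(AX^2A^T)^{-1}A_i. \tag{2.1}$$

Hence $q_i(x)=O(x_i^2)$ for $i\in S$. This gives the second statement, which implies the third.

Assume the third. Put $\rho=\sum_{i\in S}q_i(x)$, and let $M=I-H(x)$ be the orthogonal projection onto $\ker(AX)$. The principal submatrix $H_{SS}$ is positive semidefinite with trace $\rho$. Therefore $M_{SS}\succeq(1-\rho)I$. With $e$ denoting a vector of ones, define

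$$v=M_{\cdot S}M_{SS}^{-1}e.$$

Then $AXv=0$, $v_S=e$, and

$$\sum_{i\notin S}v_i^2=e^TM_{SS}^{-1}e-s\le\frac{s\rho}{1-\rho}<1 .$$

Thus $X(e-v)$ is feasible and has zero set exactly $S$. Since $M_{SS}$ is nonsingular, $\ker A$ projects onto all of $\mathbf R^S$. The coordinates in $S$ are therefore independent on $\ker A$. $\square$

We call the description (1.1) *irredundant* if, for each $i$, some $x\in P$ has $Z(x)=\{i\}$. The variables then correspond one-to-one to the facets. A face is then nondegenerate exactly when the number of facets containing it equals its codimension.

Every nonempty face of $P$ has an irredundant description of its own. One keeps a single variable for each of its facets and eliminates the others. The variables kept determine the point, because the face contains no line. Accordingly, for faces $G'\subset G$ we say that $G'$ is *nondegenerate in $G$* if it lies on exactly $\dim G-\dim G'$ facets of $G$.

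Most of our work concerns cones. Let $V$ be a real vector space of dimension $D$, and let $a_1,\dots,a_N$ be linear functionals spanning $V^*$. Put

$$K=\{u\in V:\ a_i(u)\ge0,\ i=1,\dots,N\}.$$

A *zero set* of $K$ is a set $\{i:a_i(u)=0\}$ with $u\in K$. We call $K$ an *irredundant cone* if the empty set and all singletons are zero sets. A zero set is *nondegenerate* if its functionals are linearly independent. We write $\sigma(K)$ for the largest size of a nondegenerate zero set. The map $u\mapsto(a_i(u))_i$ identifies $K$ with a region (1.1) having $b=0$, and the two sets of definitions agree.

**Lemma 2.2** *Let $P$ be irredundant, and let $F$ be a nonempty face of codimension $D$. There is an irredundant cone $K(P,F)$ of dimension $D$, with inequalities indexed by $Z(F)$, whose zero sets are the sets $Z(G)$ for faces $G\supset F$. This correspondence preserves codimension and nondegeneracy.*

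**Proof:** Let $V$ be the quotient of $\ker A$ by the subspace on which all coordinates in $Z(F)$ vanish. Then $\dim V=D$, and those coordinates span $V^*$. Let $K(P,F)$ be the cone on which they are nonnegative.

Fix a relative interior point $x^*$ of $F$. If $u\in\ker A$ represents a point of the cone with zero set $S$, then $x^*+\epsilon u$ is feasible with zero set $S$ for small $\epsilon>0$. Conversely, if $x\in P$ has $Z(x)\subset Z(F)$, then $x-x^*$ represents a point of the cone with zero set $Z(x)$. This identifies the zero sets and proves irredundancy. Passing to the quotient does not change the rank of any set of these coordinates. $\square$

The next lemma is the means by which we construct nondegenerate zero sets.

**Lemma 2.3** *Let $K$ be an irredundant cone. Let $z_1,\dots,z_D\in K$ be a basis of $V$, with dual basis $\ell_1,\dots,\ell_D$. Suppose that $\ell_j\ge0$ on $K$ for every $j$ in a set $J$. Then each $\ell_j$, $j\in J$, is a positive multiple of some $a_{i(j)}$, and $S=\{i(j):j\in J\}$ is a nondegenerate zero set of size $|J|$.*

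**Proof:** For $j\in J$, the functional $\ell_j$ is nonnegative on $K$ and vanishes on $D-1$ independent vectors of $K$. It therefore defines a facet and is a positive multiple of some $a_{i(j)}$. These functionals are independent.

Put $u=\sum_{k\notin J}z_k$. Every functional indexed by $S$ vanishes at $u$. Suppose that $a_i(u)=0$ for some $i\notin S$. Then $a_i(z_k)=0$ for all $k\notin J$, and so

$$a_i=\sum_{j\in J}a_i(z_j)\,\ell_j ,$$

with nonnegative coefficients. Evaluate this identity at a point of $K$ whose zero set is $\{i\}$. The left side is zero and each $\ell_j$, $j\in J$, is positive. All coefficients must vanish, so $a_i=0$. This is impossible because the empty set is a zero set. Hence the zero set of $u$ is $S$. $\square$

## 3 Existence of Large Nondegenerate Zero Sets

Throughout this section $K$ is an irredundant cone of dimension $D\ge1$ with $N$ inequalities. Let $R$ contain one generator of each extreme ray of $K$. Since $K$ is pointed and has interior, $R$ generates $K$ and spans $V$. For $z\in R$ put

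$$w(z)=|\{i:a_i(z)>0\}|.$$

The idea is to show that if all nondegenerate zero sets are small, then some extreme ray has large $w(z)$. Passing to the cone at that ray removes many inequalities and only one dimension.

**Lemma 3.1** *For every $p\in V$ there is a basis $z_1,\dots,z_D\in R$ whose dual basis has the following property: if $\ell_j(p)>0$, then $\ell_j\ge0$ on $K$.*

**Proof:** Choose numbers $\xi_z$, $z\in R$, such that the system

$$y(z)=\xi_z\quad(z\in R'),\qquad y\in V^*,$$

is inconsistent for every linearly dependent set $R'\subset R$. Such a choice exists, because each dependent set excludes only a proper subspace of vectors $\xi$. Consider the polyhedron

$$Q=\{y\in V^*:\ y(z)\ge\xi_z\ \text{ for all } z\in R\}.$$

The functional $\sum_i a_i$ is positive on every $z\in R$, so a large multiple of it belongs to $Q$. Since $R$ spans $V$, the polyhedron contains no line. Thus $Q$ has a nonempty finite set of vertices. By the choice of $\xi$, exactly $D$ constraints are active at each vertex.

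Let $\bar y$ maximize $y(p)$ *among the vertices* of $Q$. Let $z_1,\dots,z_D$ be its active constraints and $\ell_1,\dots,\ell_D$ the dual basis.

Suppose that $\ell_j(p)>0$ and that $\ell_j(z)<0$ for some $z\in R$. The point $\bar y+t\ell_j$ belongs to $Q$ for small $t>0$, since all the other constraints are strict at $\bar y$. It does not belong to $Q$ for large $t$. At the largest feasible value of $t$, a constraint $z'$ with $\ell_j(z')<0$ becomes active. The constraints $z_k$, $k\ne j$, are still active, and together with $z'$ they form a basis. We have reached a vertex with a larger value at $p$, a contradiction.

Hence $\ell_j(p)>0$ implies that $\ell_j\ge0$ on $R$, and therefore on $K$. $\square$

**Theorem 3.1** *There is a set of at most $\sigma(K)$ extreme rays of $K$ that do not all lie on a common facet. In particular, some $z\in R$ has $w(z)\ge N/\sigma(K)$.*

**Proof:** Apply Lemma 3.1 to an interior point $p$ of $K$, and put $J=\{j:\ell_j(p)>0\}$. By Lemma 2.3, $|J|\le\sigma(K)$. For every $i$,

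$$0<a_i(p)=\sum_{j=1}^D\ell_j(p)\,a_i(z_j)\le\sum_{j\in J}\ell_j(p)\,a_i(z_j).$$

Thus each $a_i$ is positive on some $z_j$ with $j\in J$. It follows that $\sum_{j\in J}w(z_j)\ge N$. $\square$

We can now prove the main bound.

**Theorem 3.2** *If $r$ is an integer with $\sigma(K)\le r\le D$, then*

$$N\Big(1-\frac1r\Big)^{D-r}\ \ge\ r, \tag{3.1}$$

*where $0^0=1$. Consequently,*

$$\sigma(K)\ \ge\ \frac{D}{2\ln(2N/D)} . \tag{3.2}$$

**Proof:** Fix $r$ and use induction on $D$. If $D=r$, then (3.1) says that $N\ge D$. This holds because the $a_i$ span $V^*$.

Let $D>r$. By Theorem 3.1, some extreme ray $E$ has a generator $z$ with $w(z)\ge N/r$. By Lemma 2.2, the cone $K'=K(K,E)$ is irredundant, has dimension $D-1$, and satisfies $\sigma(K')\le r$. It has $N-w(z)\le N(1-1/r)$ inequalities. The induction hypothesis for $K'$ gives (3.1).

Now take $r=\sigma(K)$, which lies between $1$ and $D$, and put $t=D/r$. From (3.1) we get $r\le Ne^{1-t}$, that is,

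$$t\le1+\ln(N/D)+\ln t. \tag{3.3}$$

By concavity, $\ln t\le\ln2+t/2-1$. Substitution gives $t\le2\ln(2N/D)$, which is (3.2). $\square$

## 4 Applications

### Primal Programs

**Theorem 4.1** *Let $P$ be irredundant. Let $x^*$ be a relative interior point of a face $F$ of codimension $D\ge1$, and put $N=|Z(F)|$. Then $F$ is contained in a nondegenerate face $G$ with*

$$\operatorname{codim}G=|Z(G)|\ \ge\ \frac{D}{2\ln(2N/D)} .$$

*Moreover, there is a sequence of strictly positive points $x^k\in P$ converging to $x^*$ such that*

$$q_i(x^k)=O(\|x^k-x^*\|^2)\qquad\text{for all } i\in Z(G). \tag{4.1}$$

**Proof:** The first assertion is Theorem 3.2 for the cone $K(P,F)$.

If $G=F$, then (2.1) gives (4.1) for every strictly positive sequence in $P$ converging to $x^*$. Otherwise choose a relative interior point $\bar x$ of $G$, so that $\bar x\ne x^*$, and a strictly positive point $x^0\in P$. For $0<\epsilon\le1/2$ define

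$$x(\epsilon)=(1-\epsilon-\epsilon^2)x^*+\epsilon\bar x+\epsilon^2x^0 .$$

For $i\notin Z(G)$ we have $x_i(\epsilon)\ge\epsilon\bar x_i$, and the corresponding columns of $A$ have rank $m$. Hence $\|(AX(\epsilon)^2A^T)^{-1}\|=O(\epsilon^{-2})$. For $i\in Z(G)$ we have $x_i(\epsilon)=\epsilon^2x_i^0$, so (2.1) gives $q_i(x(\epsilon))=O(\epsilon^2)$. Finally, $\|x(\epsilon)-x^*\|/\epsilon$ tends to $\|\bar x-x^*\|>0$. Any sequence of values $\epsilon\to0$ proves (4.1). $\square$

As in [14], the constant in (4.1) depends on the data. The guaranteed number of components does not. If $N=O(D)$, it is a fixed fraction of $D$. If $N$ is polynomial in $D$, it is $\Omega(D/\log D)$.

Theorem 3.1 also says something useful when nondegenerate faces are scarce.

**Corollary 4.1** *Suppose that the optimal face $F$ of a linear program over $P$ is bounded, and that every face nondegenerate in $F$ has codimension at most $s$ in $F$. Then there are at most $s+1$ optimal vertices whose average is positive in every variable that is positive in some optimal solution.*

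**Proof:** We may assume that $\dim F\ge1$. Let $K$ be the cone over $F$, with one inequality for each facet of $F$. The nondegenerate zero sets of nonzero points of $K$ have size at most $s$. The zero set of the origin is nondegenerate only if $F$ is a simplex, and its size is then $\dim F+1\le s+1$. Theorem 3.1 gives at most $s+1$ vertices of $F$ on no common facet. Their average lies in the relative interior of $F$. $\square$

### Dual Programs

Let the rows of $B$ form a basis of $\ker A$. For a cost vector $c$, the feasible dual slacks form the region $\{z\ge0:Bz=Bc\}$. The dual indicator of [14] is obtained from (1.2) by putting $x_i=1/z_i$. The row spaces of $A\operatorname{diag}(z)^{-1}$ and $B\operatorname{diag}(z)$ are orthogonal complements. As observed in [14], the dual indicator therefore equals $e$ minus the indicator of $z$ with respect to $B$. If the dual region is strictly feasible and irredundant, Theorem 4.1 applies to it, with the selected components of the dual indicator tending to one.

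### Polytopes

**Theorem 4.2** *Let $\Pi$ be a convex polytope of dimension $d\ge1$ with $v$ vertices.*

1. *$\Pi$ has a face that is a simplex with at least $\dfrac{d+1}{2\ln(2v/(d+1))}$ vertices.*
2. *Suppose that $1\le s\le d$ and that no face of $\Pi$ of dimension greater than $s$ is a simplex. Then some set of at most $s+1$ facets has empty intersection, and*

$$v\ \ge\ (s+1)\Big(1+\frac1s\Big)^{d-s}. \tag{4.2}$$

*Here $\Pi$ counts as one of its own faces.*

**Proof:** Let $V$ be the space of affine functions on the affine hull of $\Pi$, and let $a_i$ be evaluation at the $i$-th vertex. The resulting cone $K$ has dimension $d+1$. Its zero sets are the vertex sets of the faces of $\Pi$, including the empty face, so $K$ is irredundant. A zero set is nondegenerate exactly when its vertices are affinely independent. The extreme rays of $K$ correspond to the facets of $\Pi$.

The first assertion is now (3.2). The second follows from Theorem 3.1 and from (3.1) with $r=s+1$. $\square$

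For $s=1$, inequality (4.2) is the vertex bound of Blind and Blind [1]. For $s=2$ it says that a $d$-polytope with $d\ge2$ and no tetrahedral face has at least $3(3/2)^{d-2}$ vertices. It also shows that polytopes with $2^{o(d)}$ vertices have simplex faces of unbounded dimension. Any family of counterexamples to Kalai's conjecture must therefore have exponentially many vertices.

## 5 Reaching a Degenerate Face in Stages

Theorem 4.1 accounts for only part of the codimension of $F$. One can fix the variables in $Z(G)$ at zero, pass to an irredundant description of $G$, and repeat. We now show that a polylogarithmic number of such stages reaches $F$, and that suitable stages can be found in polynomial time.

Lemma 3.1 does not provide such an algorithm, since $Q$ may have exponentially many constraints. We use a greedy construction in its place. Call a nondegenerate zero set *maximal* if no single index can be added to give another nondegenerate zero set.

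**Lemma 5.1** *Let $S$ be a nondegenerate zero set of an irredundant cone $K$, and let $C$ be the face on which the $a_i$, $i\in S$, vanish.*

1. *For every $i\in S$ there is an extreme ray generator $z_i$ with $a_i(z_i)>0$ and $a_j(z_i)=0$ for all $j\in S\setminus\{i\}$.*
2. *If $S$ is maximal and $C\ne\{0\}$, then for any such choice of rays $C$ has at most $\sum_{i\in S}w(z_i)$ facets.*

**Proof:** By independence, some $u\in V$ has $a_i(u)=1$ and $a_j(u)=0$ for $j\in S\setminus\{i\}$. Adding a small positive multiple of $u$ to a relative interior point of $C$ gives a point of $K$. Thus $a_i$ is not identically zero on the face defined by $S\setminus\{i\}$. It is positive on one of the extreme rays of that face, which proves the first part.

For the second part, let $C'$ be a facet of $C$. Some $a_k$ with $k\notin S$ vanishes on $C'$, and $a_k$ is positive on the relative interior of $C$. Different facets give different indices $k$. It is therefore enough to show that $a_k(z_i)>0$ for some $i\in S$.

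Suppose otherwise. Form a basis of $V$ from the vectors $z_i$, $i\in S$, a relative interior point $z_0$ of $C$, and a basis of the span of $C'$ chosen in $C'$. All of these vectors belong to $K$. The dual functional of $z_i$ is a positive multiple of $a_i$, and that of $z_0$ is a positive multiple of $a_k$. By Lemma 2.3, $S\cup\{k\}$ is a nondegenerate zero set, contrary to maximality. $\square$

**Theorem 5.1** *Let $F$ be a nonempty face of $P$ of codimension $D\ge1$, and put $N=|Z(F)|$. There is a chain of faces*

$$P=G_0\supset G_1\supset\cdots\supset G_T=F,\qquad T\le(1+6\ln N)(1+\log_2D),$$

*in which each $G_{t+1}$ is nondegenerate in $G_t$. Given rational $A,b$ and the set $Z(F)$, such a chain can be computed in deterministic polynomial time.*

**Proof:** If $N=1$, then $F$ is a facet and one stage suffices. Let $N\ge2$. We build the chain in phases, writing $G$ for its last member.

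At the start of a phase put

$$\Delta=\dim G-\dim F\ge1,\qquad \theta=\frac{2\ln N}{\Delta},\qquad E=F .$$

The face $E$ is a temporary target, and $F\subset E\subset G$ throughout. Repeat the following steps.

1. Form the cone $K(G,E)$ from an irredundant description of $G$, and let $M$ be its number of inequalities. Find a maximal nondegenerate zero set $S$. Let $G'\supset E$ be the corresponding face of $G$.
2. If $G'=E$, append $E$ to the chain and end the phase.
3. Otherwise find rays $z_i$ as in Lemma 5.1. If some $w(z_i)\ge\theta M$, replace $E$ by the face of $G$ corresponding to that ray. If none does, append $G'$ to the chain.

By Lemma 2.2, each appended face is nondegenerate in its predecessor.

The number $M$ counts the facets of $G$ containing $E$. It starts at most $N$ and never increases during a phase. In Step 3 the cone has dimension at least $|S|+1\ge2$, so $E\ne G$ after either update. Hence $M\ge1$ until the phase ends.

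Each replacement of $E$ raises its dimension by one and multiplies $M$ by at most $1-\theta\le e^{-\theta}$. There are at most $(\ln N)/\theta=\Delta/2$ replacements. The phase therefore ends at a face whose dimension exceeds $\dim F$ by at most $\Delta/2$. It follows that there are at most $1+\log_2D$ phases.

Next we count the faces appended in Step 3 of one phase. If $|S|\le1/(2\theta)$, Lemma 5.1 shows that the new value of $M$ is at most $|S|\theta M\le M/2$. This happens at most $\log_2N$ times. If $|S|>1/(2\theta)$, then $\dim G$ falls by more than $\Delta/(4\ln N)$. This happens at most $4\ln N$ times. Including Step 2, the phase appends at most

$$1+\log_2N+4\ln N\le1+6\ln N$$

faces.

It remains to bound the running time. Each pass through the steps lowers $\dim G-\dim E$, so there are at most $2D$ passes in all. Every face is stored by its zero set in the original description, so the sizes of the data do not grow from one pass to the next. Redundant inequalities are removed one at a time by linear programming. A set $S$ is a nondegenerate zero set exactly when its functionals are independent and the system

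$$a_i(u)=0\quad(i\in S),\qquad a_i(u)\ge1\quad(i\notin S)$$

is feasible. Thus a maximal set is found with $O(N^2)$ such tests. Finally, $z_i$ can be taken as a vertex maximizing $a_i$ over

$$\Big\{u\in K(G,E):\ a_j(u)=0\ \ (j\in S\setminus\{i\}),\ \ \sum_k a_k(u)=1\Big\}.$$

All of these computations take polynomial time [13]. $\square$

At stage $t$, form the indicator from an irredundant description of $G_t$. By (2.1), the components belonging to the variables fixed at that stage vanish quadratically along every strictly positive sequence converging to a relative interior point of $G_{t+1}$.

## 6 Sharpness of the Bounds

For $k\ge1$, consider the cone over the $k$-dimensional cross-polytope,

$$C_k=\{(\tau,y)\in\mathbf R\times\mathbf R^k:\ \tau+\delta^Ty\ge0\ \text{ for all }\delta\in\{-1,1\}^k\}.$$

It has dimension $k+1$ and $2^k$ inequalities. At a boundary point we have $\tau=\|y\|_1$. If $y$ has $h$ zero components, then $2^h$ inequalities are active and their rank is $h+1$. The case $h=0$ shows that $C_k$ is irredundant. Since $2^h=h+1$ only for $h\le1$, we have $\sigma(C_k)=2$.

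In a Cartesian product of cones, the zero sets are unions of zero sets of the factors, and their ranks add. Therefore

$$\sigma(C_{k_1}\times\cdots\times C_{k_t})=2t. \tag{6.1}$$

**Theorem 6.1** *For all $N\ge D\ge2$ there is an irredundant region (1.1) that is a cone of dimension $D$, has at most $N$ variables, and has no nondegenerate face of codimension greater than*

$$4\Big\lceil\frac{D}{\log_2(2N/D)}\Big\rceil .$$

*Along any sequence of strictly positive feasible points, at most this many components of the indicator tend to zero.*

**Proof:** Put $\alpha=\log_2(2N/D)\ge1$. If $\alpha<4$, take the nonnegative orthant in $\mathbf R^D$.

If $\alpha\ge4$, put $t=\lceil D/\alpha\rceil$, so that $t\le D/2$. Write $D=\sum_{j=1}^t(k_j+1)$ with each summand equal to $\lfloor D/t\rfloor$ or $\lceil D/t\rceil$. Then $1\le k_j<D/t\le\alpha$. The product in (6.1) has dimension $D$ and at most $t2^\alpha\le N$ inequalities. Its nondegenerate faces have codimension at most $2t$. Taking the slacks as variables puts it in the form (1.1).

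By Lemma 2.1, the indices whose indicator components tend to zero along a sequence form the zero set of a nondegenerate face. This proves the last assertion. $\square$

When $N/D\to\infty$ and $\ln(N/D)=o(D)$, these examples and (3.3) place the least possible value of $\sigma$ between

$$(1-o(1))\frac{D}{\ln(N/D)}\qquad\text{and}\qquad(\ln4+o(1))\frac{D}{\ln(N/D)} .$$

The polar of the product of $t$ copies of $C_k$ is the cone over a join of $t$ cubes. This join has dimension $d=t(k+1)-1$, and its largest simplex faces have dimension $s=2t-1$. Its number of vertices is

$$t\,2^k=(s+1)\,4^{(d-s)/(s+1)} .$$

Inequality (4.2) implies the lower bound obtained from this expression by replacing $4$ with the base of the natural logarithm.

## 7 Concluding Remarks

We have determined, within a constant factor, how large a nondegenerate face an irredundant linear program must have. The answer is also the worst-case number of variables that the indicator (1.2) can single out at once. For polytopes it gives the order of the largest simplex face forced by the dimension and the number of vertices.

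These results are structural, and they do not give a faster algorithm for linear programming. The sequence in Theorem 4.1 is chosen for the purpose, and the central path need not share its property. The algorithm of Theorem 5.1 takes the target face as input and solves auxiliary linear programs.

Three questions remain open. We do not know whether a single face as large as in Theorem 4.1 can be found in polynomial time. We have no matching lower bound for the number of stages in Theorem 5.1. Finally, the constants $1$ and $\ln4$ in Section 6 do not agree, and we do not know whether joins of cubes are exactly extremal.
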